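# A Deterministic Wiggle Algorithm and the Value of Parallel Tracks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wiggle phase of the modified perceptron algorithm looks for a unit vector that violates no constraint of a nonzero cone in $\mathbb R^n$ by more than $\sigma$. Barr made it deterministic by running $2n$ parallel tracks. We determine how many rounds the task requires when $p$ vectors may be tested per round and an adaptive oracle chooses which violated constraints to report. For $2^{-n}\le\sigma\le 1/32$ and $p$ polynomial in $n$, the answer has order $\Lambda=n\log(1+\frac{\log n}{n\sigma^2})$ for randomized algorithms and $\Lambda+n/(1+p\sigma^2)$ for deterministic ones. At Barr's tolerance $\sigma=1/(32\sqrt n)$, one deterministic track with $O(n\log\log n)$ queries replaces $2n$ tracks with $O(n\log n)$ queries each. Neither randomness nor polynomially many tracks can improve the order of this number of rounds.

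## 1 A Deterministic Wiggle Algorithm and the Value of Parallel Tracks

### 1.1 Historical Background

Let $n\ge2$ and $0<\sigma\le1/32$. Let $A$ be a finite or infinite set of unit vectors in $\mathbb R^n$, called *rows*. A *solution* is a unit vector $z$ with $a\cdot z\ge0$ for every row $a$. We always assume that a solution exists, but assume nothing about its margin. A unit vector $x$ is *$\sigma$-feasible* if $a\cdot x\ge-\sigma$ for every row. Logarithms are natural unless a base is shown.

Blum, Frieze, Kannan and Vempala [5] introduced the following way of finding such a vector. We use the name it has in Barr's paper [3].

**Algorithm 1.1** *The Wiggle Algorithm*

Input: A unit vector $v$, the *seed*.

Output: A $\sigma$-feasible vector.

1. Put $x=v$.
2. While some row has $a\cdot x<-\sigma$, replace $x$ by $x-(a\cdot x)a$ and normalize.

If $z$ is a solution and $x\cdot z>0$, an update multiplies $x\cdot z$ by at least $e^{\sigma^2/2}$. A seed with $v\cdot z\ge1/\sqrt n$ therefore needs at most $(\log n)/\sigma^2$ updates.

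In [5], and in the linear programming algorithm of Dunagan and Vempala [8], the seed is random. Barr observed that one of the $2n$ vectors $\pm e_i$ is always good enough. He ran one track from each, with $\sigma=1/(32\sqrt n)$, and suggested giving the tracks to parallel processors. Diakonikolas, Tzamos and Kane use the same $2n$ seeds in their strongly polynomial learner for halfspaces [7, Lemma 7.2].

We ask what these tracks are worth. How many are needed to replace the random seed, and how long must each one be?

#### 1.1.1 The Query Problem

The Wiggle Algorithm sees $A$ only through the following oracle. A *query* is a unit vector $x$. If $x$ is $\sigma$-feasible, the oracle accepts it and the algorithm is finished. Otherwise the oracle returns a row $a$ with $a\cdot x<-\sigma$. It may choose any such row, and its choice may depend on all queries made so far.

A *round* consists of at most $p$ simultaneous queries, which may depend on all answers from earlier rounds. Thus we allow the tracks to communicate. Let $D_p(n,\sigma)$ be the least number of rounds within which a deterministic algorithm can finish, for every $A$ and every oracle. Let $R_p(n,\sigma)$ be the corresponding number for randomized algorithms that must finish with probability at least $2/3$.

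#### 1.1.2 Earlier Bounds

Random seeds give $R_1=O((\log n)/\sigma^2)$. Barr's seeds give the same bound for $D_{2n}$, and $2n$ times as much for $D_1$. A cutting plane method in the hyperplane $v\cdot x=1$, with $v$ random, gives $R_1=O(n\log(n/\sigma))$. At Barr's tolerance, both randomized bounds are $O(n\log n)$.

The closest sharp result we know is due to Obozov and Gasnikov [11]. They show that finding a point of a convex set that contains a ball of radius $r$, centred in the unit ball, takes $\Theta(1+n\log(1+1/(nr^2)))$ separation queries. This does not settle our problem. The cone of solutions may be a single ray, and the $\sigma$-feasible vectors need not generate a convex cone.

### 1.2 The Value of Parallel Tracks

Throughout the paper we write
$$\xi=\frac{\log n}{n\sigma^2},\qquad \Lambda=n\log(1+\xi).$$

**Theorem 1.1** *Fix $C\ge1$. For $2^{-n}\le\sigma\le1/32$ and $1\le p\le n^C$,*
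$$R_p(n,\sigma)=\Theta(\Lambda),\qquad D_p(n,\sigma)=\Theta\Big(\Lambda+\frac{n}{1+p\sigma^2}\Big),$$
*with constants depending only on $C$. The upper bounds hold with absolute constants for all $n\ge2$, $p\ge1$ and $0<\sigma\le1/32$. They are attained with a number of operations polynomial in $n$ and $\log(1/\sigma)$.*

Operations are on real numbers and include square roots and logarithms. The theorem has three notable consequences.

* For $\sigma=1/(32\sqrt n)$, the number of rounds is $\Theta(n\log\log n)$ for every polynomial $p$, with or without randomness.
* Whenever $2^{-n}\le\sigma=O(\sqrt{(\log n)/n})$, a single deterministic track is optimal up to a constant factor.
* If $n\sigma^2/\log n\to\infty$, the randomized Wiggle Algorithm is optimal up to a constant factor. A deterministic algorithm can match it exactly when $p=\Omega(n/\log n)$, whatever the value of $\sigma$.

These are statements about queries. We claim no new running time for linear programming, and the lower bounds do not apply to algorithms that may read all of $A$.

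#### 1.2.1 How to Manage with Fewer Tracks

The length of a track depends only logarithmically on $v\cdot z$, so a polynomially small inner product is enough. If the rows seen so far form a well-conditioned matrix, their sum has such an inner product with every solution. We therefore query the directions in which this matrix is nearly singular, until few remain. Progress is measured by a determinant, as in the analysis of the second-order perceptron [6].

#### 1.2.2 How to Shorten a Track

The Wiggle Algorithm doubles $x\cdot z$ about $\log n$ times, and it forgets each row after using it. We keep the rows, so that all the doublings draw on one supply of $n$ dimensions. The tool is a variant of the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [12]. As in [11], the determinant is regularized by a quadratic term. A further term $\log(v\cdot x)$ keeps the centre away from the origin and handles all scales at once.

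### 1.3 The Deterministic Algorithm

We first give the whole algorithm and then treat its two parts. Everything stops as soon as a query is accepted.

**Algorithm 1.2** *The Deterministic Algorithm*

Input: $n$, $\sigma$, $p$ and an oracle for $A$.

Output: A $\sigma$-feasible vector.

1. *Seed Phase.* Run Algorithm 1.3, which gives at most $2p-1$ seeds.
2. *Wiggle Phase.* From every seed, run Algorithm 1.4 with $\kappa=\kappa_0:=\sigma^2/(64n^4)$. Use two rounds to advance all tracks by one query.

**Algorithm 1.3** *Seed Algorithm*

Input: $n$, $\sigma$, $p$ and an oracle for $A$.

Output: A set of seeds.

1. Put $\varepsilon=\sigma^4/(256n^3)$, and let $H$ be a matrix with $n$ columns and no rows.
2. Choose orthonormal vectors $x_1,\dots,x_k$ with $\|Hx_j\|^2\le\varepsilon$, one at a time, until $k=p$ or no further vector exists.
3. If $k=p$, query these vectors in one round, append the returned rows to $H$, and go to step 2.
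4. Otherwise output $\pm x_1,\dots,\pm x_k$, together with the normalized sum of the rows of $H$ if that sum is nonzero.

To carry out step 2, complete squares in the form $\|Hx\|^2-\varepsilon\|x\|^2$ on the orthogonal complement of the vectors already chosen. This either shows that the form is positive definite or produces the next vector.

**Proposition 1.1** *The Seed Algorithm plays at most $2n/\lceil p\sigma^2/4\rceil$ rounds without an acceptance. If it reaches step 4, then for every solution $z$ some seed $v$ has $v\cdot z\ge\kappa_0$.*

*Proof:* A round can be played only if $p\le n$. Consider one in which nothing is accepted. Let $X$ have the queries as columns, let $W$ have the corresponding answers as rows, and put $G=WX$. Then $\operatorname{tr}G<-p\sigma$ and $\|G\|_F^2\le p$. Suppose that $q$ singular values of $G$ are at least $\sigma/2$. The sum of all singular values is at least $|\operatorname{tr}G|$, so
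$$p\sigma\le p\sigma/2+\sqrt{qp}.$$
Hence $q\ge q_0:=\lceil p\sigma^2/4\rceil$.

Let $M=I+H^TH/\varepsilon$ before the round. Since $\|HX\|_F^2\le p\varepsilon$, we have $X^TMX\preceq(1+p)I\preceq2nI$. The matrix $M^{1/2}X(X^TMX)^{-1}X^TM^{1/2}$ is an orthogonal projection, and therefore
$$M^{-1}\succeq X(X^TMX)^{-1}X^T\succeq XX^T/(2n).$$
The round multiplies $\det M$ by
$$\det\Big(I+\frac{WM^{-1}W^T}{\varepsilon}\Big)\ge\det\Big(I+\frac{GG^T}{2n\varepsilon}\Big)\ge\Big(\frac{\sigma^2}{8n\varepsilon}\Big)^{q_0}=\Big(\frac{32n^2}{\sigma^2}\Big)^{q_0}.$$
On the other hand, after $\nu\le3n$ such rounds, the arithmetic-geometric mean inequality gives
$$\det M\le\Big(1+\frac{\nu p}{n\varepsilon}\Big)^n\le\Big(\frac{4n}{\varepsilon}\Big)^n=\Big(\frac{32n^2}{\sigma^2}\Big)^{2n}.$$
Thus $\nu q_0\le2n$. In particular $\nu=2n+1$ is impossible, so the restriction $\nu\le3n$ always holds. This proves the first claim, and shows that $H$ has at most $2n^2$ rows.

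Now consider step 4. If some $|x_j\cdot z|\ge1/(4n)$, we are done. Otherwise $\sum_j|x_j\cdot z|\le1/4$, so $z'=z-\sum_j(x_j\cdot z)x_j$ has length at least $3/4$. Since step 2 could not continue, $\|Hz'\|\ge\sqrt\varepsilon\|z'\|$. It follows that
$$\|Hz\|\ge\tfrac34\sqrt\varepsilon-\tfrac14\sqrt\varepsilon=\tfrac12\sqrt\varepsilon.$$
The entries of $Hz$ are nonnegative, so their sum is also at least $\sqrt\varepsilon/2$. The normalized sum $v$ of the rows therefore has $v\cdot z\ge\sqrt\varepsilon/(4n^2)\ge\kappa_0$. □

We turn to a single track. Given a seed $v$ and a number $0<\kappa\le1/2$, put
$$L=\log(1/\kappa),\qquad\gamma=\sigma/4,\qquad w=\frac{n}{n\gamma^2+2L}.$$
The track keeps a list of vectors $b$. A pair $(x,S)$ is *admissible* if $v\cdot x>0$, the matrix $S$ is symmetric positive definite, and every $b$ in the list satisfies
$$b\cdot x\ge0,\qquad\sqrt{b^TSb}\le b\cdot x+\gamma.$$
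The *value* of the pair is
$$F(x,S)=w\Big(\log(v\cdot x)-\frac{\|x\|^2+\operatorname{tr}S}{2}\Big)+\frac12\log\det S.$$
We write $F^*$ for the supremum of $F$ over the currently admissible pairs.

**Algorithm 1.4** *Elliptic Wiggle Algorithm*

Input: A seed $v$ and a number $\kappa$.

Output: A $\sigma$-feasible vector, provided that $v\cdot z\ge\kappa$ for some solution $z$.

1. Start with the empty list.
2. Find an admissible pair with $F(x,S)\ge F^*-1/100$. If $\|x\|<1$, replace $x$ by $x/\|x\|$.
3. Query $x/\|x\|$. If a row $a$ is returned, append $b=a/2+\gamma v$ to the list and go to step 2.

The replacement in step 2 preserves admissibility because $b\cdot x\ge0$. It does not lower the value, because $\log t-t^2/2$ increases on $(0,1]$.

The analysis rests on the fact that two well-separated pairs can be merged into one that beats their average.

**Lemma 1.1** *Let $(x,S)$ and $(x',S')$ be admissible for the same list, and suppose that $y=x'-x$ satisfies $y^TS'^{-1}y\ge1$. Then*
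$$F^*\ge\frac{F(x,S)+F(x',S')}2+\frac12\log\frac98.$$

*Proof:* Write $S'=QQ^T$ and $S=Q\Delta^2Q^T$, where $\Delta$ is diagonal with positive entries $\beta_j$. For $b$ in the list, put $g=Q^Tb$, $s=b\cdot x+\gamma$ and $s'=b\cdot x'+\gamma$. Then $\|\Delta g\|\le s$ and $\|g\|\le s'$.

Let $x''=(x+x')/2$. Since $b\cdot x''\ge0$ and $\log(v\cdot x)$ is concave, it suffices to find a positive definite $S''$ with the following properties:

(a) $b^TS''b\le((s+s')/2)^2$ for every $b$ in the list.

(b) $\|x''\|^2+\operatorname{tr}S''$ is at most the average of the same expression for the two given pairs.

(c) $\log\det S''$ exceeds the average of $\log\det S$ and $\log\det S'$ by at least $\log(9/8)$.

Suppose first that some $\beta_j\ge2$. Take $S''=Q\big(\frac{I+\Delta}2\big)^2Q^T$. The triangle inequality gives (a). Property (b) follows from $\big(\frac{I+\Delta}2\big)^2\preceq\frac{I+\Delta^2}2$ and the convexity of $\|x\|^2$. The excess in (c) is $\sum_j\log\frac{(1+\beta_j)^2}{4\beta_j}$. Every term is nonnegative, and one is at least $\log(9/8)$.

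Suppose instead that all $\beta_j<2$. Take $S''=Q\Delta Q^T+yy^T/4$. Then
$$b^TS''b=g\cdot\Delta g+\frac{(s'-s)^2}4\le ss'+\frac{(s'-s)^2}4=\Big(\frac{s+s'}2\Big)^2,$$
which is (a). Property (b) follows from $\Delta\preceq(I+\Delta^2)/2$ and the identity $\|x''\|^2+\|y\|^2/4=(\|x\|^2+\|x'\|^2)/2$. Finally, $Q\Delta Q^T\preceq2S'$, so the excess in (c) is
$$\log\Big(1+\tfrac14y^T(Q\Delta Q^T)^{-1}y\Big)\ge\log\tfrac98.\qquad\square$$

**Theorem 1.2** *If $v\cdot z\ge\kappa$ for some solution $z$, then the number of rejected queries in the Elliptic Wiggle Algorithm is at most*
$$5n\log\Big(1+\frac{32L}{n\sigma^2}\Big).$$

*Proof:* For the empty list, the best pair is $(v,I/w)$, with value
$$F_0=-\frac w2-\frac n2-\frac n2\log w.$$
Every $b$ in the list has $\|b\|\le1$ and $b\cdot z\ge\gamma\kappa$. Hence $(z,\gamma^2I)$ is always admissible. Since $wL+wn\gamma^2/2=n/2$, we always have
$$F^*\ge-\frac w2-\frac n2+\frac n2\log\gamma^2=F_0-\frac n2\log\Big(1+\frac{2L}{n\gamma^2}\Big).$$

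It remains to show that a rejection lowers $F^*$ by at least $1/10$. Let $(x,S)$ be the pair from step 2, so that $\|x\|\ge1$. The new vector $b$ satisfies
$$b\cdot x<(-\sigma/2+\gamma)\|x\|\le-\gamma.$$
Let $(x',S')$ be admissible for the longer list, and put $y=x'-x$. Then
$$b\cdot y>b\cdot x'+\gamma\ge\sqrt{b^TS'b},$$
so $y^TS'^{-1}y\ge1$ by the Cauchy–Schwarz inequality. Lemma 1.1, applied to the old list and its supremum $F^*$, gives
$$F(x',S')\le2F^*-F(x,S)-\log\tfrac98\le F^*+\tfrac1{100}-\log\tfrac98<F^*-\tfrac1{10}.\qquad\square$$

We must also check that step 2 is not too expensive.

**Proposition 1.2** *Under the hypothesis of Theorem 1.2, step 2 takes a number of operations polynomial in $n$, $L$ and $\log(1/\sigma)$.*

*Proof:* Write $S=Y^2$ with $Y$ symmetric positive definite. In the variables $(x,Y)$, the function $F$ is concave. The admissible set is convex, since the second constraint reads $\|Yb\|\le b\cdot x+\gamma$. By Theorem 1.2, the list has polynomial length.

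On the Euclidean ball of radius $\gamma\kappa/4$ around $(z,\gamma I/2)$, we have $b\cdot x\ge0$, $v\cdot x\ge\kappa/2$ and $\gamma I/4\preceq Y\preceq\gamma I$. So this ball is admissible. Since $1/(1+2L)\le w\le n$, we have $F\ge F_0-V$ on the ball, for a number $V$ polynomial in $n$, $L$ and $\log(1/\sigma)$. The quadratic terms of $F$ confine the set $\{F\ge F_0-V\}$ to a ball of polynomial radius around the origin.

The ellipsoid method has the following standard guarantee [4, Chapter 5]. Suppose that a convex body in $\mathbb R^k$ contains a ball of radius $r$ and lies in a known ball of radius $R$. A concave function varying by at most $V$ on the body can then be maximized to within $\eta$ using $O(k^2\log(2+VR/(\eta r)))$ separation and gradient steps. Apply this to the admissible pairs with $F\ge F_0-V$. □

A track with a bad seed gets the same budget of operations for step 2. It is dropped if no admissible pair is found.

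Putting the two phases together gives the deterministic upper bound.

**Theorem 1.3** *Algorithm 1.2 finishes in $O(\Lambda+n/(1+p\sigma^2))$ rounds, with a number of operations polynomial in $n$ and $\log(1/\sigma)$.*

*Proof:* By Proposition 1.1, the Seed Phase takes at most $1+10n/(1+p\sigma^2)$ rounds. Unless a query is accepted, it produces at most $2n+1$ seeds, and Theorem 1.2 applies to one of them. Since $\sigma^{-2}\le2n\xi$,
$$L=\log(64n^4/\sigma^2)\le\log(128n^5)+\log(1+\xi)\le12(1+\xi)\log n.$$
Hence
$$1+\frac{32L}{n\sigma^2}\le1+384\,\xi(1+\xi)\le(1+\xi)^{385}.$$
As $\Lambda\ge1$, the Wiggle Phase takes $O(\Lambda)$ rounds. Proposition 1.2 bounds the number of operations. □

#### 1.3.1 A Non-Deterministic Version

With a random seed, the Seed Phase can be left out.

**Corollary 1.1** *$R_1(n,\sigma)=O(\Lambda)$, with a number of operations polynomial in $n$ and $\log(1/\sigma)$.*

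*Proof:* A uniformly random unit vector $v$ satisfies $\Pr(|v\cdot z|<t)\le t\sqrt n$. Run Algorithm 1.4 alternately from $v$ and $-v$, with $\kappa=1/(3\sqrt n)$. With probability at least $2/3$, Theorem 1.2 applies to one of the two tracks, with $L=O(\log n)$. □

The rescaling analyses in [3] and [8] use one more property of the Wiggle Algorithm: the inner product with $z$ does not fall. At Barr's tolerance we can keep this property at no extra order of queries.

**Corollary 1.2** *Let $n\ge4$ and $\sigma=1/(32\sqrt n)$. Given a seed with $v\cdot z\ge1/\sqrt n$ for an unknown solution $z$, one can deterministically find a $\sigma$-feasible $u$ with $u\cdot z\ge v\cdot z$ in $O(n\log\log n)$ queries.*

*Proof:* Take $\kappa=1/\sqrt n$ and put $\mu=1+n/w\le2+\log n$. First run Algorithm 1.1 for $\lceil2\sigma^{-2}\log\mu\rceil$ updates. Either it finishes, or it reaches a unit vector $v'$ with $v'\cdot z\ge\mu\,v\cdot z$.

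Now run Algorithm 1.4 from $v'$. Since we only count queries, we may take exact maximizers in step 2. They exist because the superlevel sets of $F$ are compact.

If $(x,S)$ is a maximizer, then $(x+tz,S)$ is admissible for $t\ge0$, and $(tx,t^2S)$ is admissible for $0<t\le1$. Differentiating at $t=0$ and $t=1$ respectively gives
$$x\cdot z\ge\frac{v'\cdot z}{v'\cdot x},\qquad w(1-\|x\|^2-\operatorname{tr}S)+n\ge0.$$
Thus $\|x\|^2\le\mu$, and every query $u=x/\|x\|$ satisfies $u\cdot z\ge v'\cdot z/\|x\|^2\ge v\cdot z$. Theorem 1.2 bounds the number of queries. □

### 1.4 Why Fewer Rounds Will Not Do

Each of the two terms in Theorem 1.3 needs its own adversary.

#### 1.4.1 The Cost of Being Deterministic

We use Ball's complex plank theorem [1]: for any unit vectors $x_1,\dots,x_k\in\mathbb C^n$, there is a unit vector $u\in\mathbb C^n$ with $|\langle x_j,u\rangle|\ge1/\sqrt k$ for all $j$.

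Suppose that the $x_j$ are real, and let $P$ be the orthogonal projection onto the span of $\operatorname{Re}u$ and $\operatorname{Im}u$. Then $\langle x_j,u\rangle=\langle Px_j,u\rangle$, so $\|Px_j\|\ge1/\sqrt k$. Two dimensions are therefore enough to reject about $1/\sigma^2$ queries at once.

**Theorem 1.4** *$D_p(n,\sigma)\ge n/(4(1+p\sigma^2))$. This holds even for finite sets $A$ with a solution satisfying every constraint strictly.*

*Proof:* Let $T=\lfloor n/(4(1+p\sigma^2))\rfloor$, and let $k$ be the largest integer smaller than $\sigma^{-2}$. Then $k\ge\sigma^{-2}/2$.

In round $t\le T$, split the queries into at most $\lceil p/k\rceil$ groups of size at most $k$. For each group, choose a subspace of dimension at most two whose projection $P$ has $\|Px\|>\sigma$ for every $x$ in the group. Then choose a unit vector $f_t$ orthogonal to $f_1,\dots,f_{t-1}$ and to all subspaces chosen so far. This is possible because
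$$T(2\lceil p/k\rceil+1)\le T(3+4p\sigma^2)\le n.$$

Answer $x$ with the normalization $a$ of $-Px/\|Px\|+\eta f_t$, where $\eta>0$ is so small that $a\cdot x<-\sigma$. Let $A$ be the set of all answers.

An answer from round $t$ has $a\cdot f_t>0$, and $a\cdot f_s=0$ for $s>t$. Choose $\omega_1,\omega_2,\dots$ positive and successively large enough. Then $\sum_t\omega_tf_t$ has positive inner product with every row. So $A$ is a valid instance on which no query is accepted in the first $T$ rounds. □

#### 1.4.2 The Length of a Track

The second adversary hides a solution in about $\log n$ orthogonal blocks of growing length. Inside a block, the solution is described to finer and finer precision, as in the classical nested cube constructions [10, 11]. Each piece of the description is a random direction rather than a bit, so that polynomially many guesses gain little. The use of hidden random directions against parallel queries goes back to Nemirovski [9].

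The point of the blocks is that a later, longer block is invisible until it is reached. The algorithm must therefore locate every block to precision $\sigma$ relative to that block's own scale.

**Theorem 1.5** *Fix $C\ge1$. There are $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$, $2^{-n}\le\sigma\le1/32$ and $p\le n^C$. For every randomized algorithm there are an open hemisphere $A$ and an oracle for which the algorithm finishes within $c_0\Lambda$ rounds with probability at most $2/n$.*

*Proof:* Throughout, $n$ is large in terms of $C$.

*Parameters.* Put
$$\delta=32\sigma,\qquad\Gamma=n^{1/8},\qquad B=\lfloor\tfrac18\log_2n\rfloor,\qquad d=\lfloor(n-1)/B\rfloor,$$
$$h=\min\{\lfloor d/2\rfloor,\lfloor\delta^{-2}\rfloor\},\qquad K=1+\Big\lfloor\log_3\frac1{\delta\sqrt h}\Big\rfloor,\qquad N=BKh.$$
Then $h\ge1$, $1\le K\le n$ and $N\le n^2$.

We claim that $N=\Omega(\Lambda)$. If $h=\lfloor\delta^{-2}\rfloor$, then $N\ge Bh=\Omega(n\xi)$, and $n\xi\ge\Lambda$. Otherwise $Bh=\Omega(n)$ and $1/(\delta^2h)=\Theta(\xi)$, so $K=\Omega(\log(1+\xi))$. This proves the claim.

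*The hidden solution.* Fix a unit vector $e$ and mutually orthogonal $d$-dimensional subspaces $E_1,\dots,E_B$ of $e^\perp$, the *blocks*. Give each block an independent, uniformly random orthonormal basis.

Each block has $K$ *passes*, numbered $j=0,\dots,K-1$, and each pass has $h$ *steps*. Independently for each pass, choose $h$ distinct basis vectors of the block, uniformly and in random order, and give them independent random signs. Listing these block by block and pass by pass gives unit vectors $u_1,\dots,u_N$.

Define recursively
$$r_i=\|e+z_1+\dots+z_{i-1}\|,\qquad z_i=\sum_{t\text{ in block }i}s_tu_t,$$
where $s_t=r_i3^{-j}/\sqrt h$ if step $t$ lies in pass $j$ of block $i$. Put
$$Z=e+z_1+\dots+z_B,\qquad A=\{a:\|a\|=1,\ a\cdot Z>0\}.$$

By the choice of $K$, we have $s_t\ge\delta r_i$. Pass $j$ contributes a vector of length $r_i3^{-j}$, so $z_i$ and all its partial sums have length less than $3r_i/2$. Consequently
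$$1\le r_i\le2^{i-1},\qquad\sum_i\|z_i\|\le\tfrac32n^{1/8}.\tag{1}$$

*The proposed answers.* Fix a step $t$ in block $i$ and a unit vector $x$. Write
$$r=r_i,\qquad c=(e+z_1+\dots+z_{i-1})/r,\qquad\alpha=x\cdot c.$$
Note that $c\cdot Z=r$. Let $m$ be the sum of $s_lu_l$ over the steps $l<t$ of block $i$. If $\alpha>1/4$, put $y=(r/\alpha)P_ix-m$, where $P_i$ is the orthogonal projection onto $E_i$. We distinguish three cases.

(i) If $\alpha\le1/4$, put $g=2c-x$.

(ii) If $\alpha>1/4$ and $\|y\|>\Gamma s_t$, put $f=-y/\|y\|$ and $\theta=-\Gamma s_t/2$.

(iii) If $\alpha>1/4$, $\|y\|\le\Gamma s_t$ and $y\cdot u_t<s_t/4$, put $f=u_t$ and $\theta=s_t/2$.

If no case applies, we say that $x$ *survives* step $t$. In cases (ii) and (iii), put
$$g=f-\frac{f\cdot m+\theta}{r}\,c.$$
Since $f\in E_i$, this gives
$$g\cdot x=\frac\alpha r(f\cdot y-\theta),\qquad g\cdot Z=f\cdot(z_i-m)-\theta.\tag{2}$$

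*The proposed answer is violated.* We check that $g\cdot x<-\sigma\|g\|$ in every case.

In case (i), $g\cdot x\le-1/2$ and $\|g\|\le3$, which is enough.

In case (ii), $|\theta|<\|y\|/2\le11r/4$ and $|f\cdot m|\le3r/2$, so $\|g\|<5$. By (2), $g\cdot x<-\Gamma\delta/8\le-5\sigma$.

In case (iii), the basis vector $\pm u_t$ has been used at most once in each earlier pass of the block, and not earlier in the present pass. So $|f\cdot m+\theta|\le3r/2$ and $\|g\|<2$. By (2), $g\cdot x<-\delta/16=-2\sigma$.

*The proposed answer is almost always a row.* Let $\mathcal F_t$ be the information consisting of the algorithm's random choices, the bases of blocks $1,\dots,i$, and the vectors $u_1,\dots,u_{t-1}$. Suppose that $x$ is determined by $\mathcal F_t$. Then so are $r$, $c$, $m$, $s_t$, $\alpha$ and $y$. In this part and the next, probabilities are conditional on $\mathcal F_t$.

In case (i),
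$$g\cdot Z=2r-\alpha r-x\cdot z_i-\sum_{k>i}x\cdot z_k\ge\frac14-\sum_{k>i}x\cdot z_k.$$
Condition also on all choices of indices and signs. Each $z_k$ with $k>i$ is then uniform on a sphere in $E_k$. By the spherical cap estimate [2, Lemma 2.2],
$$\Pr\big(x\cdot z_k>n^{-1/4}\|z_k\|\big)\le e^{-d/(2\sqrt n)}.$$
Outside these events, (1) gives $g\cdot Z\ge\frac14-\frac32n^{-1/8}>0$.

In case (ii), $f$ is determined by $\mathcal F_t$. Condition also on the remaining indices of the block, but not on their signs. Then $f\cdot(z_i-m)$ is a sum of independent signs with fixed coefficients. The vectors within a pass are orthonormal, so the squared coefficients sum to at most $s_t^2(1+\frac19+\frac1{81}+\cdots)=\frac98s_t^2$. Hoeffding's inequality and (2) give
$$\Pr(g\cdot Z\le0)\le e^{-\Gamma^2/9}.$$

In case (iii), each of the finitely many later passes uses $\pm u_t$ at most once. Hence
$$u_t\cdot(z_i-m)>s_t\big(1-\tfrac13-\tfrac19-\cdots\big)=s_t/2,$$
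and $g\cdot Z>0$ always.

*Survival is rare.* If $\|y\|\le\Gamma s_t$, at most $16\Gamma^2$ signed basis vectors $u$ have $y\cdot u\ge s_t/4$. The vector $u_t$ is uniform among at least $2(d-h)\ge d$ signed basis vectors. So $x$ survives step $t$ with probability at most $16\Gamma^2/d\le n^{-1/2}$.

*The oracle.* Put $J=\lceil2C\rceil+6$ and $T=\lfloor N/J\rfloor$. First consider a simulated game. In round $\nu\le T$, answer a query $x$ with $g/\|g\|$, taken from the first of the steps $(\nu-1)J+1,\dots,\nu J$ that $x$ does not survive. If $x$ survives all of them, answer $-x$. Extend the algorithm arbitrarily to transcripts that no true oracle could produce.

By induction, the queries of round $\nu$ are determined by $\mathcal F_{(\nu-1)J+1}$. So the estimates above apply at each of the $J$ steps of that round. There are at most $pT\le n^{C+2}$ queries. The probability that some query survives all its steps, or receives an answer outside $A$, is therefore at most
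$$n^{C+2}\Big(n^{-J/2}+JBe^{-d/(2\sqrt n)}+Je^{-\Gamma^2/9}\Big)\le\frac2n.$$

The true oracle gives the simulated answer whenever that answer belongs to $A$, and otherwise gives any correct response. With probability at least $1-2/n$, the two games agree for $T$ rounds and nothing is accepted. By averaging, some fixed choice of the bases and of the $u_t$ has the same property over the algorithm's random choices alone. Finally, $T=\Omega(\Lambda)$ for large $n$. □

We can now collect the results.

*Proof of Theorem 1.1:* The upper bounds are Theorem 1.3 and Corollary 1.1. Theorem 1.5 gives $R_p=\Omega(\Lambda)$ for large $n$. For the remaining $n$, the assumption $\sigma\ge2^{-n}$ keeps $\Lambda$ bounded, and $R_p\ge1$. Since $D_p\ge R_p$, Theorem 1.4 completes the deterministic lower bound. □

Both adversaries use their freedom to choose among the violated rows. We do not know the complexity when the oracle must return a most violated row.
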